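\documentclass{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\bv}{\bm{\vartheta}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Information-Directed Selection and the Exact Price\\ of Unknown Queries in Pure Exploration}
\author{Claude}
\date{Autonomous unpublished manuscript}

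\begin{document}
\maketitle

\begin{abstract}
We consider fixed-confidence pure exploration in which queries about the same $K$ arms arrive one at a time, each must be answered before the next is revealed, and samples may be reused. We determine the worst-case factor by which the asymptotic sample complexity must exceed that of a learner who is told all the queries in advance. For Gaussian rewards and queries with convex answer regions, a class that includes best-$k$-arm identification, ranking and combinatorial pure exploration, this factor is \emph{exactly $2$}, with no restriction on the number of arms or queries. It is exactly $4$ for exponential rewards, and it is Hardy's constant $(\nu/(\nu-1))^\nu$ when the variance is proportional to the $\nu$-th power of the mean, $1<\nu\le2$. One tuning-free rule attains all of these values: the \emph{information-directed selection} of \citet{you2023}. It does so while remaining asymptotically optimal for the first query. We also find the exact Gaussian factor for every fixed number of queries, a sequence that begins $1,\ 9/8,\ (1+\sqrt2)/2$. Finally, the factor is $(1+o(1))\log K$ for Bernoulli and Poisson rewards, and $(1+o(1))\log r$ for arbitrary Gaussian queries that each involve $r$ linear functionals.
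\end{abstract}

\section{Introduction}

This paper studies pure exploration in a stochastic bandit with $K$ arms when the question changes during the experiment. A trial that starts by looking for the two best treatments may go on to look for the best five, admit a new treatment, or compare averages over groups of treatments. Each question needs an answer when it is asked, and that answer often determines the next question. Samples already collected can be reused, but they cannot be taken back.

The theory of asymptotically optimal exploration assumes a single query, known from the start. Its algorithms converge to the allocation that is best for that query. This can be poor preparation for what follows: using the optimal allocation for each query in turn may cost order $\sqrt K$ times more than planning for all of them at once (Example~\ref{ex:greedy}). We ask for the smallest such factor that any algorithm can guarantee, and call it the \emph{price of unknown queries}.

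Our starting point is information-directed selection (IDS), which \citet{you2023} introduced to replace the tuned coin in the top-two algorithms of \citet{russo2020}. IDS samples each arm in proportion to its share of the evidence against the current challenger. To prove optimality for Gaussian best-arm identification, You et al.\ show that the squared sample count of the best arm stays in balance with the sum of the other squared counts. That step works whichever challengers are proposed. We show that this indifference to the challengers makes IDS an optimal \emph{online} algorithm.

\paragraph{Our contributions.}
We determine the price of unknown queries for the standard reward families (Theorem~\ref{thm:price}). For convex queries it is $2$ for Gaussian rewards and $4$ for exponential rewards, whereas it grows like $\log K$ for Bernoulli and Poisson rewards. Families that behave alike for a single query thus behave very differently for a sequence of queries.

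The finite values are attained by IDS, without any adjustment for the family or for future queries (Theorem~\ref{thm:ids}). The guarantee holds along sample paths, for queries chosen adaptively from the data, and its remainder does not depend on the number of queries. It rests on a power-mean inequality for the generalized Chernoff information, in which the weights are the IDS probabilities and the exponent is determined by the variance function. The matching lower bounds apply to every $\delta$-correct algorithm.

For Gaussian rewards we also determine the exact price of $m$ convex queries for every $m$ (Theorem~\ref{thm:m}), and we show that the price of nonconvex queries is governed by their rank and not by the number of arms. As a by-product, our version of IDS is asymptotically optimal for any single convex query, including best-$k$-arm identification, in the Gaussian and power-variance families above. This version uses the closest alternative as the challenger and a vanishing amount of forced exploration. We make no claim about Thompson sampling challengers.

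\paragraph{Related work.}
For one query, \citet{garivier2016} characterize the complexity of best-arm identification, and \citet{degenne2019} and \citet{wang2021} give optimal algorithms for general queries. \citet{bandyopadhyay2024} give an optimal top-two method for exponential families, and \citet{li2023} give a posterior sampling method for linear bandits. \citet{qin2023} extend the IDS formula to general queries, and we use their extension. They prove optimality for Gaussian best-arm identification, thresholding and $\varepsilon$-best-arm identification. \citet{goldberger2026} note the lack of such a guarantee for the best $k$ arms, and obtain half the optimal posterior exponent with another rule. All of these works fix the query in advance. We are not aware of an earlier competitive analysis of fixed-confidence exploration with arriving queries.

If the means were known, our problem would be one of online fractional covering. The competitive ratio for general covering constraints is $\Theta(\log K)$ \citep{alon2009,buchbinder2009}. It is $O(\log r)$ for constraints on $r$ variables \citep{gupta2014}, and raising those variables at equal rates gives the ratio $r$ \citep{koufogiannakis2013}. In particular, a factor of $2$ for deterministic constraints on pairs is classical. Our constraints may involve all the arms. We borrow the logarithmic potential and the nested random sets of the lower bound from this literature. Constants of the same form as ours occur in online packing with power objectives \citep{devanur2012,huang2015}, where the algorithm is designed for a given exponent. Our Gaussian potential is a relative of the one used for AdaGrad \citep{mcmahan2010,duchi2011}. The constants themselves are those of the inequalities of Hardy and Knopp \citep{hardy1952,knopp1928}. The proof of Theorem~\ref{thm:m} draws on ideas from finite-horizon and pathwise versions of Doob's inequality \citep{cox1984,acciaio2013}.

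\section{Preliminary}

\paragraph{Problem formulation.}
Rewards are independent and come from a known one-parameter natural exponential family with an open natural parameter space. Let $\M$ be its open interval of means and $V$ its variance function. The Kullback--Leibler divergence is
\begin{equation}\label{eq:kl}
d(x,y)=\int_x^y\frac{u-x}{V(u)}\,\mathrm du ,
\end{equation}
and $d(x,y)\to\infty$ as $y$ approaches either end of $\M$. Gaussian rewards have $V=1$. The unknown mean vector is $\bt\in\M^K$. After $t$ samples, $\bm N_t$ is the vector of sample counts and $\bt_t$ is the vector of empirical means.

A \emph{query} is a finite collection of at least two disjoint nonempty open subsets of $\M^K$, called \emph{cells}, such that the complement of each cell is the closure of the union of the others. Complements and closures are taken in $\M^K$. The correct answer is the cell containing $\bt$. As usual, we exclude ties by assuming that this cell exists. We call the query \emph{convex} if the correct cell is convex. Identifying the best $k$ arms of any subset, ranking arms, finding the signs of linear contrasts, and maximizing $\bm z^\top\bt$ over a finite set of vectors $\bm z$ are all convex queries.

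Queries arrive in a finite \emph{stream} $Q_1,Q_2,\dots$, whose correct cells we denote by $\C_1,\C_2,\dots$. The decision maker receives $Q_s$ at time $\tau_{s-1}$, where $\tau_0=0$, and answers at a stopping time $\tau_s\ge\tau_{s-1}$. Thus $\tau_s$ is the total number of samples used for the first $s$ queries. In an \emph{adaptive} stream, $Q_s$ may depend on $\bt$ and on the history up to $\tau_{s-1}$. An algorithm is \emph{$\delta$-correct} if, for every instance and stream, it almost surely answers every query and the probability that any answer is wrong is at most $\delta$. We write $L\triangleq\log(1/\delta)$.

\paragraph{Generalized Chernoff information.}
For an allocation $\bm n\in\R_+^K$, means $\bm x\in\M^K$ and a cell $\C$, the evidence for $\C$ is
\[
\Gamma(\bm n;\bm x,\C)\triangleq\inf_{\bv\in\M^K\setminus\C}\ \sum_{i=1}^K n_i\,d(x_i,\vartheta_i).
\]
It is nondecreasing and positively homogeneous in $\bm n$, and it vanishes if $\bm x\notin\C$. If $\bm n>\bm0$ and $\bm x\in\C$, the infimum is attained and is positive.

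\paragraph{Generic algorithm.}
Algorithm~\ref{alg:generic} follows the top-two design: it finds a challenger and then calls a selection sub-routine. It answers by the Chernoff stopping rule with threshold
\[
\gamma_t\triangleq L+\sqrt{2KL}+K+K\log(4t^2).
\]
It keeps no record of past queries.

\begin{algorithm}[ht]
\caption{Exploration with online queries}\label{alg:generic}
\begin{algorithmic}[1]
\State Play each arm once and set $t=K$.
\For{each arriving query $Q_s$}
\While{no cell $\C$ of $Q_s$ satisfies $\Gamma(\bm N_t;\bt_t,\C)>\gamma_t$ with $\bt_t\in\C$}
\If{$\bt_t$ lies in a cell $\C$ of $Q_s$}
\State Find a challenger $\bv_t\in\argmin_{\bv\notin\C}\sum_iN_{t,i}\,d(\theta_{t,i},\vartheta_i)$.
\State Obtain a probability vector $\bm h_t$ from the selection sub-routine.
\Else
\State Set $\bm h_t=\bm1/K$.
\EndIf
\State Play arm $i$ with probability $\psi_{t,i}=(1-t^{-1/4})h_{t,i}+t^{-1/4}/K$, and increase $t$ by one.
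\EndWhile
\State Set $\tau_s=t$ and answer with the cell containing $\bt_t$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proposition}[Correctness]\label{prop:correct}
Algorithm~\ref{alg:generic} is $\delta$-correct with any selection sub-routine, also on adaptive streams.
\end{proposition}
The proof is in Appendix~\ref{app:prelim}.

\section{The price of unknown queries}

\paragraph{Problem complexity.}
A decision maker who is told $Q_1,\dots,Q_s$ in advance faces one query, whose correct cell is $\C_1\cap\dots\cap\C_s$. Its characteristic time, in the sense of \citet{garivier2016}, is
\begin{equation}\label{eq:offline}
T_s^*\triangleq\min\Big\{\sum_{i=1}^Kn_i\ :\ \bm n\ge\bm0,\quad\Gamma(\bm n;\bt,\C_j)\ge1\ \text{ for all }j\le s\Big\}\in(0,\infty).
\end{equation}
Our benchmark is $T^*_sL$, the usual asymptotic sample complexity of this joint query.

\begin{definition}[Price]
For a class $\Q$ of non-adaptive streams, let
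\[
\rho_K(\Q)\triangleq\inf_{\mathtt{Alg}}\ \sup_{\bt\in\M^K}\ \sup_{(Q_1,\dots,Q_m)\in\Q}\ \limsup_{\delta\to0}\ \frac{\E_{\bt}[\tau_m]}{T_m^*\log(1/\delta)}
\qquad\text{and}\qquad
\rho(\Q)\triangleq\sup_K\rho_K(\Q),
\]
where the infimum is over families of $\delta$-correct algorithms indexed by $\delta$.
\end{definition}

\subsection{Failure of query-by-query optimal allocation}

It is natural to answer each query with as few additional samples as possible. This can be very wasteful, even if the means are known when the allocation is planned.

\begin{example}\label{ex:greedy}
Take Gaussian rewards, $\bt=\bm0$ and $u=(K-1)^{-1/2}$. For $j=2,\dots,K$ in turn, ask whether $\theta_1-u\theta_j<\sqrt2$. The corresponding constraint in \eqref{eq:offline} is $1/n_1+u^2/n_j\le1$. Its cheapest solution is $n_1=1+u$ and $n_j=u(1+u)$, and this is also the cheapest completion of the counts used for the earlier queries. The total is $(1+u)(1+\sqrt{K-1})$. However, $n_1=2$ and $n_j=2u^2$ satisfy all the constraints, with total $4$.
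\end{example}

\subsection{Exact values of the price}

Let $\Q_{\rm cvx}$ be the class of streams of convex queries. For Gaussian rewards, say that a query has \emph{rank at most $r$} if the complement of each cell is given as a finite union of \emph{pieces} $\{\bv:A\bv\in D\}$, where each matrix $A$ has at most $r$ rows. For example, any query that depends on $\bt$ through $r$ linear functionals has rank at most $r$. The functionals may change from one query to the next. Let $\Q_r$ be the class of streams of such queries, and let $H_r=\sum_{j\le r}1/j$.

\begin{theorem}[Price of unknown queries]\label{thm:price}
\leavevmode
\begin{enumerate}
\item For Gaussian rewards, $\rho(\Q_{\rm cvx})=2$.
\item If $V(\mu)=\sigma^2\mu^\nu$ on $(0,\infty)$ with $1<\nu\le2$, then
\[
\rho(\Q_{\rm cvx})=\Big(\frac{\nu}{\nu-1}\Big)^{\nu}.
\]
In particular, the price is $4$ for exponential rewards and for gamma rewards with known shape.
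\item For Bernoulli and Poisson rewards, $H_K\le\rho_K(\Q_{\rm cvx})\le\log K+O(\log\log K)$. The upper bound holds for every family and for arbitrary queries.
\item For Gaussian rewards, $H_r\le\rho(\Q_r)\le\log r+O(\log\log r)$.
\end{enumerate}
\end{theorem}

The families with $1<\nu<2$ are the compound Poisson--gamma distributions. The upper bounds follow from Theorems~\ref{thm:ids} and~\ref{thm:log} below. The lower bounds are proved in Appendix~\ref{app:lower}. In the first three parts they use only yes-or-no questions about the average mean of a group of arms, with each group contained in the previous one.

A short stream has a much smaller price. Given $\kappa\ge1$, define
\begin{equation}\label{eq:recursion}
b_1=0,\qquad u_s=\sqrt\kappa-\sqrt{\kappa-1-b_s},\qquad b_{s+1}=\frac{(b_s+u_s^2)^2}{4u_s^2},
\end{equation}
for as long as $b_s\le\kappa-1$. Let $\kappa_m$ be the smallest $\kappa\ge1$ such that $b_s\le\kappa-1$ for all $s\le m$.

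\begin{theorem}[Price of $m$ queries]\label{thm:m}
For Gaussian rewards, the price $\rho$ of streams of at most $m$ convex queries equals $\kappa_m$. In particular,
\[
\kappa_1=1,\qquad\kappa_2=\frac98,\qquad\kappa_3=\frac{1+\sqrt2}{2},\qquad\kappa_m\uparrow2 .
\]
\end{theorem}

We defer the proof to Appendix~\ref{app:m}. The algorithm there is told $m$. The algorithms of the next section are not.

\section{Information-directed selection for online queries}

\subsection{Selection and stationarity conditions}

Given counts $\bm N>\bm0$, means $\bm x\in\C$ and a challenger $\bv$ attaining $\Gamma(\bm N;\bm x,\C)$, IDS returns
\begin{equation}\label{eq:ids}
h_i=\frac{N_i\,d(x_i,\vartheta_i)}{\Gamma(\bm N;\bm x,\C)},\qquad i\in[K].
\end{equation}
For best-$k$-arm identification, the challenger differs from $\bm x$ in two coordinates, and \eqref{eq:ids} is the selection function of \citet{you2023}.

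The following informal calculation explains the Gaussian constant. If the challenger lies on a face of the cell with normal $\bm c$, then $h_i\propto c_i^2/N_i$, so $N_i^2$ grows in proportion to $c_i^2$. The stationarity condition of \eqref{eq:offline} says that $(n_i^2)_i$ is a nonnegative combination of such vectors $(c_i^2)_i$. Thus IDS maintains stationarity for any sequence of challengers, and a change of query affects only complementary slackness. To bound that effect, let $\bm n$ be an allocation that suffices for all the queries. Until the current query is answered, we have $\sum_ic_i^2/n_i\le\sum_ic_i^2/N_i$. Hence $\sum_iN_i^2/n_i$ grows at rate $2\sum_ih_iN_i/n_i\le2$. By the Cauchy--Schwarz inequality, $t^2/\sum_in_i\le2t$, that is, $t\le2\sum_in_i$.

\subsection{A power-mean inequality for the generalized Chernoff information}

Outside the Gaussian family, $\Gamma$ has no closed form. We use the following property instead.

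\begin{definition}[Curvature exponent]
Let $p<1$ and $p\ne0$. The family \emph{admits exponent $p$} if, for every $x\in\M$, the function $f=d(x,\cdot)$ satisfies $(1-p)ff''\le(f')^2$ on $\M$.
\end{definition}

\begin{lemma}\label{lem:curvature}
The Gaussian family admits exponent $-1$. If $V^{1/\nu}$ is convex for some $\nu>1$, then the family admits exponent $1/\nu$.
\end{lemma}

The proof is in Appendix~\ref{app:facts}. The next lemma bounds the evidence provided by any other allocation in terms of the IDS probabilities.

\begin{lemma}[Power-mean inequality]\label{lem:power}
Suppose that the family admits exponent $p$. Let $\C$ be a convex cell, let $\bm x\in\C$ and $\bm N>\bm0$, and let $\bm h$ be given by \eqref{eq:ids}. Then for every $\bm n>\bm0$,
\begin{equation}\label{eq:power}
\frac{\Gamma(\bm n;\bm x,\C)}{\Gamma(\bm N;\bm x,\C)}\le\bigg(\sum_{i=1}^Kh_i\Big(\frac{n_i}{N_i}\Big)^p\bigg)^{1/p}.
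\end{equation}
\end{lemma}

\begin{proof}
Write $f_i=d(x_i,\cdot)$ and $F(\bm y)=\sum_iN_if_i(y_i)$. Since $\C$ is open and convex and $\bv\notin\C$, there is $\bm c\ne\bm0$ such that the half-space $\{\bm y:\bm c^\top(\bm y-\bv)\ge0\}$ is disjoint from $\C$. The challenger minimizes $F$ over the part of this half-space in the open set $\M^K$. Hence $\nabla F(\bv)$ is a nonnegative multiple of $\bm c$. It is nonzero because $\bv\ne\bm x$. Therefore
\begin{equation}\label{eq:halfspace}
\nabla F(\bv)^\top(\bm y-\bv)\ge0\quad\Longrightarrow\quad\bm y\notin\C .
\end{equation}

Let $M$ be the right side of \eqref{eq:power}. Put $q=p/(p-1)$ and $z_i=(n_i/(MN_i))^{p-1}$. Then
\[
\sum_ih_iz_i^q=1\qquad\text{and}\qquad\sum_ih_i\frac{n_i}{N_i}z_i=M .
\]
If $\vartheta_i=x_i$, set $y_i=x_i$. Otherwise choose $y_i\in\M$ on the same side of $x_i$ as $\vartheta_i$ with $f_i(y_i)=z_if_i(\vartheta_i)$. This is possible because $f_i$ increases from $0$ to $\infty$ on each side.

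Since $1-q=1/(1-p)$, the curvature assumption says that $f_i^q/q$ is concave on each side of $x_i$. Its tangent inequality at $\vartheta_i$ gives
\[
f_i'(\vartheta_i)(y_i-\vartheta_i)\ge f_i(\vartheta_i)\,\frac{z_i^q-1}{q},
\]
which also holds when $\vartheta_i=x_i$. Multiplying by $N_i$ and summing yields
\[
\nabla F(\bv)^\top(\bm y-\bv)\ge F(\bv)\sum_ih_i\,\frac{z_i^q-1}{q}=0 .
\]
By \eqref{eq:halfspace}, $\bm y\notin\C$. Hence $\Gamma(\bm n;\bm x,\C)\le\sum_in_if_i(y_i)=F(\bv)M$.
\end{proof}

\subsection{Optimality for convex queries}

\begin{theorem}[Online optimality of IDS]\label{thm:ids}
Suppose that the family admits exponent $p$, and let $\kappa=(1-p)^{-1/p}$. For every $\bt$ and $\varepsilon>0$ there is a constant $C_0$ with the following property. For every $\delta\in(0,1)$ and every adaptive stream of convex queries, Algorithm~\ref{alg:generic} with IDS almost surely satisfies
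\begin{equation}\label{eq:main}
\tau_s\le(\kappa+\varepsilon)\,T_s^*\log(1/\delta)+C_0\,(T_s^*)^2+\Xi\qquad\text{for all }s,
\end{equation}
where $\Xi\ge0$ is a random variable with $\E[\Xi]\le C_0$. For $s=1$, the bound holds with $1$ in place of $\kappa$.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. The exponent $p=-1$ gives $\kappa=2$, and $p=1/\nu$ gives $\kappa=(\nu/(\nu-1))^\nu$. These are the values in Theorem~\ref{thm:price}. The algorithm does not use $p$.

\begin{remark}[No trade-off]
One might expect that protection against future queries has to be paid for on the first one. Theorem~\ref{thm:ids} shows that, to first order, it does not. If no second query arrives, IDS has been optimal for the first.
\end{remark}

\begin{remark}[Other challengers]
The factor $\kappa$ does not require the closest alternative. It is enough to take the closest point of any half-space that is disjoint from the current cell and against which the evidence is at most $\gamma_t$. The proof is the same, with Lemma~\ref{lem:power} applied to the complement of that half-space.
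\end{remark}

\subsection{General queries and general families}

For the last two parts of Theorem~\ref{thm:price}, we mix IDS with leverage scores. For a Gaussian query of rank at most $r$, take a piece $\{\bm y:A\bm y\in D\}$ containing the challenger. Let the columns of $O\in\R^{K\times r'}$, where $1\le r'\le r$, be an orthonormal basis of the row space of $A\diag(\bm N)^{-1/2}$. For an arbitrary family and query, take $r=r'=K$ and let $O$ be the identity. In both cases, \emph{smoothed IDS} returns
\begin{equation}\label{eq:smoothed}
\tilde h_i=(1-\eta)h_i+\eta\,\frac{(OO^\top)_{ii}}{r'},\qquad\text{where}\quad\eta\triangleq\frac1{4+\log r}.
\end{equation}

\begin{theorem}[Smoothed IDS]\label{thm:log}
In both cases, Algorithm~\ref{alg:generic} with smoothed IDS satisfies \eqref{eq:main} on every adaptive stream of the respective queries, where $\kappa$ is the positive root of $\log(1+2r\kappa/\eta^2)=(1-2\eta)\kappa$. This root is $\log r+O(\log\log r)$ as $r\to\infty$.
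\end{theorem}

\section{Conclusion}

We have determined the cost of learning the questions only as an experiment proceeds. For convex queries, it is a constant factor for Gaussian and power-variance rewards and a logarithmic factor for Bernoulli and Poisson rewards. The selection rule that was derived from the stationarity conditions of a single query attains the optimal constants.

Three questions remain open. Our lower bound of $2$ uses averages over many arms, and the exact price of streams that consist only of best-$k$-arm queries may be smaller. The constant $C_0$ depends on $K$, so our results do not settle the case in which $K$ grows quickly relative to $\log(1/\delta)$. Finally, it would be interesting to know how the price in a linear bandit depends on the geometry of the arms.

\appendix

\section{Proofs of Theorems~\ref{thm:ids} and~\ref{thm:log}}\label{app:upper}

\subsection{Preliminary}\label{app:prelim}

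\paragraph{Notation.}
For the analysis, let the algorithm continue with uniform $\bm h_t$ after the stream ends. As in \citet{you2023}, we compare the counts with the cumulative sampling probabilities
\[
\Psi_{t,i}\triangleq1+\sum_{\ell=K}^{t-1}\psi_{\ell,i},\qquad t\ge K.
\]
These satisfy $\sum_i\Psi_{t,i}=t$ and $\Psi_{t,i}\ge t^{3/4}/K$. In this appendix, constants never depend on $\delta$ or on the stream.

\paragraph{A maximal inequality.}
Let $\bar Y_{i,n}$ be the average of the first $n$ rewards of arm $i$, and define
\[
W_i\triangleq\sup_{n\ge1}\big(n\,d(\bar Y_{i,n},\theta_i)-\log(4n^2)\big)_+ .
\]
Here $d$ is extended by continuity when its first argument is an endpoint of $\M$. The $W_i$ are independent. The two-sided Chernoff bound and a union bound give
\begin{equation}\label{eq:W}
\Prob(W_i>x)\le\sum_{n\ge1}\frac{2e^{-x}}{4n^2}\le e^{-x},\qquad x\ge0 .
\end{equation}

\begin{lemma}[Sufficient exploration]\label{lem:burnin}
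Fix $\bt$ and $\epsilon\in(0,1/8)$. There is a random time $U\ge K$, whose mean is bounded by a constant depending only on $\bt$ and $\epsilon$, such that the following holds. For all $t\ge U$, $i\in[K]$ and $y\in\M$, we have $\theta_{t,i}\in\M$ and
\begin{gather}
N_{t,i}\ge(1-\epsilon)\Psi_{t+1,i},\label{eq:track}\\
d(\theta_{t,i},y)\ge(1-\epsilon)d(\theta_i,y)-t^{-1/2},\qquad
d(\theta_i,y)\ge(1-\epsilon)d(\theta_{t,i},y)-t^{-1/2}.\label{eq:stable}
\end{gather}
\end{lemma}

\begin{proof}
The process $N_{t,i}-\Psi_{t,i}$ is a martingale with increments in $[-1,1]$. By Azuma's inequality, its absolute value exceeds $t^{2/3}$ with probability at most $2\exp(-t^{1/3}/2)$. So the last time $U_0$ at which this happens for some arm has bounded mean. Set
\[
U=U_0+(4K\max_iW_i)^{12}+C
\]
for a large constant $C$. Its mean is bounded by \eqref{eq:W}. Let $t\ge U$. Since $\Psi_{t,i}\ge t^{3/4}/K$, we obtain \eqref{eq:track} and $N_{t,i}\ge t^{3/4}/(2K)$. Therefore
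\[
d(\theta_{t,i},\theta_i)\le2Kt^{-3/4}\big(W_i+\log(4t^2)\big)\le t^{-2/3},
\]
and so $\theta_{t,i}\in\M$ and $|\theta_{t,i}-\theta_i|=O(t^{-1/3})$.

Let $(x,x')$ be $(\theta_i,\theta_{t,i})$ in either order, and put $x''=x+(x'-x)/\epsilon$. For large $C$, all three points lie in a fixed compact neighborhood of $\theta_i$ in $\M$, and $d(x'',x)=O(t^{-2/3})$. By \eqref{eq:kl}, the map $u\mapsto d(u,y)-d(u,x)$ is affine. Evaluating it at $x'=(1-\epsilon)x+\epsilon x''$ gives
\[
d(x',y)-d(x',x)=(1-\epsilon)d(x,y)+\epsilon\big(d(x'',y)-d(x'',x)\big).
\]
Hence $d(x',y)\ge(1-\epsilon)d(x,y)-\epsilon d(x'',x)$, which implies \eqref{eq:stable}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:correct}]
If a wrong cell $\C$ is returned at time $t$, then $\bt\notin\C$, so
\[
\gamma_t<\Gamma(\bm N_t;\bt_t,\C)\le\sum_iN_{t,i}\,d(\theta_{t,i},\theta_i)\le\sum_iW_i+K\log(4t^2).
\]
Thus any error implies $\sum_iW_i>K+\sqrt{2KL}+L$. By \eqref{eq:W}, $2\sum_iW_i$ is stochastically dominated by a $\chi^2_{2K}$ variable. The inequality $\Prob(\chi^2_n\ge n+2\sqrt{nL}+2L)\le e^{-L}$ of \citet[Lemma~1]{laurent2000} bounds the error probability by $\delta$.

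For the correct cell of any query, \eqref{eq:stable} shows that $\Gamma(\bm1;\bt_t,\C_s)$ is eventually bounded away from zero. Since $N_{t,i}\ge t^{3/4}/(2K)$ for large $t$, the evidence eventually exceeds $\gamma_t$. So every query is answered.
\end{proof}

\subsection{From a one-step inequality to sample complexity}

Let $\varphi:(0,\infty)\to\R$ be continuous, strictly decreasing, positive and integrable near zero, and eventually negative. Then $\phi(z)\triangleq\int_0^z\varphi$ is concave and has exactly one positive root, which we call the \emph{value} of $\varphi$. We say that $\varphi$ \emph{certifies} a selection sub-routine on a cell $\C$ if, for all $\bm x\in\C$ and $\bm N,\bm n>\bm0$, its output $\bm h$ at $(\bm N,\bm x)$ satisfies
\begin{equation}\label{eq:cert}
\Gamma(\bm n;\bm x,\C)\ge\Gamma(\bm N;\bm x,\C)\quad\Longrightarrow\quad\sum_ih_i\,\varphi(N_i/n_i)\ge0 .
\end{equation}

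\begin{proposition}\label{prop:transfer}
If a function $\varphi$ of value $\kappa$ certifies the selection sub-routine on all correct cells of the stream, then \eqref{eq:main} holds, with $C_0$ depending only on $\bt$, $\varepsilon$ and $\varphi$.
\end{proposition}

\begin{proof}
Fix $c>\kappa$ and $\epsilon\in(0,1/8)$, take $U$ from Lemma~\ref{lem:burnin}, and let $\Lambda\ge\epsilon^{-2}$ be a constant to be chosen. Fix a sample path and a query $Q_s$ posed on it, and write $T=T_s^*$. Suppose that an integer $\tau\le\tau_s$ satisfies
\begin{equation}\label{eq:suppose}
\tau\ge\Lambda^2(U+T^2)\qquad\text{and}\qquad(1-4\epsilon)\tau\ge cT\gamma_\tau .
\end{equation}
We show that this is impossible when $\Lambda$ is large.

\emph{Step 1: a comparison allocation.}
Put $B=\tau/c$ and $t_0=\lceil\tau/\Lambda\rceil$. Then $U\le t_0\le2\tau/\Lambda$. For $t\ge t_0$ we also have $t^{-1/2}\le\epsilon/T$ and $t^{-1/4}\le\Lambda^{-1/4}$. By \eqref{eq:offline}, there is a probability vector $\bm w$ with $\Gamma(\bm w;\bt,\C_j)\ge1/T$ for all $j\le s$. Define
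\[
\bm n=B\big((1-\epsilon)\bm w+\epsilon\bm1/K\big)\qquad\text{and}\qquad\bm n'=(1-\epsilon)\bm n .
\]
Let $t_0\le t<\tau$. The sample taken at time $t$ serves some query $j\le s$. By \eqref{eq:stable}, $\Gamma(\bm w;\bt_t,\C_j)\ge(1-2\epsilon)/T>0$. In particular $\bt_t\in\C_j$, so the algorithm is working with the correct cell. As that query is still unanswered,
\begin{equation}\label{eq:compare}
\Gamma(\bm n';\bt_t,\C_j)\ge\frac{(1-4\epsilon)B}{T}\ge\gamma_\tau\ge\Gamma(\bm N_t;\bt_t,\C_j).
\end{equation}
By \eqref{eq:cert}, $g_t\triangleq\sum_ih_{t,i}\,\varphi(N_{t,i}/n_i')\ge0$.

\emph{Step 2: the potential.}
Let $\Phi_t=\sum_in_i\,\phi(\Psi_{t,i}/n_i)$. Up to time $\tau$, each ratio $\Psi_{t,i}/n_i$ is at most $cK/\epsilon$. On that range $\varphi\ge-M$, where $M=|\varphi(cK/\epsilon)|$. Hence $\Phi_{t_0}\ge-Mt_0$. For $t_0\le t<\tau$, monotonicity of $\varphi$ and \eqref{eq:track} give
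\[
\Phi_{t+1}-\Phi_t\ge\sum_i\psi_{t,i}\,\varphi(\Psi_{t+1,i}/n_i)\ge(1-\Lambda^{-1/4})g_t-M\Lambda^{-1/4}.
\]
Since $\sum_in_i=B$, Jensen's inequality gives $\Phi_\tau\le B\phi(c)$. Summing and dividing by $B$, we obtain
\begin{equation}\label{eq:potential}
\phi(c)\ge\frac{1-\Lambda^{-1/4}}{B}\sum_{t=t_0}^{\tau-1}g_t-3cM\Lambda^{-1/4}.
\end{equation}
The sum is nonnegative and $\phi(c)<0$. This is a contradiction once $\Lambda$ exceeds a constant depending only on $c$, $\epsilon$, $K$ and $\varphi$.

\emph{Step 3: conclusion.}
Every integer $\tau\le\tau_s$ with $\tau\ge\Lambda^2(U+T^2)$ therefore satisfies $(1-4\epsilon)\tau<cT\gamma_\tau$. We have $\gamma_\tau\le(1+\epsilon)L+C\sqrt\tau$ with $C=C(K,\epsilon)$, and $T\sqrt\tau\le\tau/\Lambda$. Taking $\Lambda\ge cC/\epsilon$ gives $(1-5\epsilon)\tau<c(1+\epsilon)TL$. Hence
\[
\tau_s\le\frac{c(1+\epsilon)}{1-5\epsilon}\,TL+\Lambda^2T^2+\Lambda^2U .
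\]
Choose $c$ close to $\kappa$ and $\epsilon$ small, and set $\Xi=\Lambda^2U$. The argument concerns one sample path, so $T$ and $\bm w$ may depend on the realized stream.
\end{proof}

\subsection{Completing the proof of Theorem~\ref{thm:ids}}

Take $\varphi(z)=(z^{-p}-1)/p$. Then $\phi(z)=\big(z^{1-p}/(1-p)-z\big)/p$, so the value of $\varphi$ is $(1-p)^{-1/p}$. Lemma~\ref{lem:power} is equivalent to
\begin{equation}\label{eq:strongcert}
\sum_ih_i\,\varphi(N_i/n_i)\ge\varphi\bigg(\frac{\Gamma(\bm N;\bm x,\C)}{\Gamma(\bm n;\bm x,\C)}\bigg).
\end{equation}
Since $\varphi(1)=0$, this implies \eqref{eq:cert}, and Proposition~\ref{prop:transfer} proves \eqref{eq:main}.

For $s=1$, we repeat that proof with an arbitrary $c>1$. Only the contradiction at the end of Step 2 needs a new argument. By the definition of $T=T_1^*$, we have $\Gamma(\bm N_t;\bt,\C_1)\le t/T$. For $t\ge t_0$, the second inequality in \eqref{eq:stable} then gives $(1-\epsilon)\Gamma(\bm N_t;\bt_t,\C_1)\le(1+\epsilon)t/T$. Together with \eqref{eq:compare} and \eqref{eq:strongcert}, this shows that
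\[
g_t\ge\varphi\big(\min\{1,c't/B\}\big),\qquad\text{where}\quad c'=\frac{1+\epsilon}{(1-\epsilon)(1-4\epsilon)} .
\]
The right side is nonnegative and nonincreasing in $t$. For large $\Lambda$, therefore,
\[
\frac1B\sum_{t=t_0}^{\tau-1}g_t\ge\int_{2c/\Lambda}^{1/c'}\varphi(c'u)\,\mathrm du,
\]
and the integral tends to $\phi(1)/c'$ as $\Lambda\to\infty$. The function $\phi$ has its unique maximum at $1$, so $\phi(c)<\phi(1)/c'$ for all small $\epsilon$. For such $\epsilon$ and large $\Lambda$, this contradicts \eqref{eq:potential}. Step 3 is unchanged. \qed

\subsection{Completing the proof of Theorem~\ref{thm:log}}

Put $\zeta=\eta^2/(2r)$ and $\varphi(z)=1/(z+\zeta)-(1-2\eta)$. Its value is the root in the theorem. By Proposition~\ref{prop:transfer}, it suffices to verify \eqref{eq:cert} for $\tilde{\bm h}$.

Suppose that $\Gamma(\bm n;\bm x,\C)\ge\Gamma(\bm N;\bm x,\C)$. Let $R=\diag(N_i/n_i)$ and $G=O^\top RO$. We claim that there is a unit vector $\bm e\in\R^{r'}$ with
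\begin{equation}\label{eq:e}
h_i=(O\bm e)_i^2\ \text{ for all }i\qquad\text{and}\qquad\bm e^\top G^{-1}\bm e\ge1 .
\end{equation}
In the case of an arbitrary family, take $e_i=\sqrt{h_i}$. Using the challenger as an alternative for $\bm n$ gives $\Gamma(\bm n;\bm x,\C)\le\Gamma(\bm N;\bm x,\C)\sum_ih_in_i/N_i$, which proves \eqref{eq:e}.

In the Gaussian case, the affine space $\{\bm y:A\bm y=A\bv\}$ is disjoint from $\C$. In the coordinates $\bm u=\diag(\bm N)^{1/2}(\bm y-\bm x)$, it has the form $\{\bm u:O^\top\bm u=\bm\xi\}$ with $\bm\xi\ne\bm0$. The challenger is its point of least norm, $O\bm\xi$. Thus $\Gamma(\bm N;\bm x,\C)=\|\bm\xi\|^2/2$, and $h_i=(O\bm e)_i^2$ for $\bm e=\bm\xi/\|\bm\xi\|$. Moreover,
\[
\Gamma(\bm n;\bm x,\C)\le\min_{O^\top\bm u=\bm\xi}\tfrac12\bm u^\top R^{-1}\bm u=\tfrac12\bm\xi^\top G^{-1}\bm\xi ,
\]
which again proves \eqref{eq:e}.

For a positive definite $S$, the Schur complement formula gives $O^\top S^{-1}O\succeq(O^\top SO)^{-1}$. Applying this to $S=R+\zeta I$ yields
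\[
\sum_i\frac{\tilde h_i}{N_i/n_i+\zeta}\ge(1-\eta)\,\bm e^\top(G+\zeta I)^{-1}\bm e+\frac\eta{r'}\tr\big[(G+\zeta I)^{-1}\big].
\]
If every eigenvalue of $G$ is at least $\zeta/\eta$, then the first term is at least $(1-\eta)/(1+\eta)\ge1-2\eta$ by \eqref{eq:e}. Otherwise the trace is at least $\eta/(2\zeta)=r/\eta$, and the second term is at least $1$. In both cases \eqref{eq:cert} holds. \qed

\section{Proof of Theorem~\ref{thm:price}: lower bounds}\label{app:lower}

For $\bm n\ge\bm0$ and a nonempty $S\subseteq[K]$, write $M_p(\bm n_S)=\big(|S|^{-1}\sum_{i\in S}n_i^p\big)^{1/p}$. This is zero if $p<0$ and an entry vanishes.

\begin{lemma}[Nested groups]\label{lem:nested}
Let $p\le1$ with $p\ne0$, let $\bm v\in\R_+^K$, and let $K=k_1>\dots>k_m>k_{m+1}=0$. Suppose that $\ell_s\triangleq M_p(v_1,\dots,v_{k_s})>0$ for $s\le m$. Suppose also that for every $\epsilon\in(0,1)$ there are $\bt$ and $B>0$ with the following property: for each $s$ and each set $S$ of size $k_s$, there is a query $Q(s,S)$ whose correct cell $\C$ satisfies
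\begin{equation}\label{eq:realize}
(1-\epsilon)\frac{B}{\ell_s}M_p(\bm n_S)\le\Gamma(\bm n;\bt,\C)\le(1+\epsilon)\frac{B}{\ell_s}M_p(\bm n_S)\qquad\text{for all }\bm n\ge\bm0 .
\end{equation}
Then any class $\Q$ that contains all streams of $m$ such queries has
\[
\rho_K(\Q)\ge\frac{\sum_{s=1}^m(k_s-k_{s+1})\,\ell_s}{\sum_{i=1}^Kv_i}.
\]
\end{lemma}

\begin{proof}
For a permutation $\pi$ of $[K]$, let $S_s=\{\pi(1),\dots,\pi(k_s)\}$ and $Q_s=Q(s,S_s)$. The allocation $n_{\pi(i)}=v_i/((1-\epsilon)B)$ is feasible in \eqref{eq:offline}. So for every $\pi$,
\begin{equation}\label{eq:offlineub}
T_m^*\le\frac{\sum_iv_i}{(1-\epsilon)B}.
\end{equation}
Fix $\delta<1/2$ and a $\delta$-correct algorithm. We may assume that its expected cost is finite on each of these streams. Let $\bm x^{(s)}=\E_{\bt}[\bm N_{\tau_s}]$. Because the algorithm is online, $\bm x^{(s)}$ depends on $\pi$ only through $S_1,\dots,S_s$.

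Lemma~1 of \citet{kaufmann2016} states that
\[
\sum_ix_i^{(s)}d(\theta_i,\vartheta_i)\ge\mathrm{kl}\big(\Prob_{\bt}(\mathcal E),\Prob_{\bv}(\mathcal E)\big)
\]
for any event $\mathcal E$ determined at the almost surely finite stopping time $\tau_s$, where $\mathrm{kl}$ is the Bernoulli divergence. Let $\mathcal E$ be the event that the answer to $Q_s$ is $\C_s$. Let $\bv\notin\C_s$ lie in a cell of each of $Q_1,\dots,Q_s$. Such points are dense in the complement of $\C_s$, so $\Gamma(\bm x^{(s)};\bt,\C_s)\ge\mathrm{kl}(1-\delta,\delta)$. By \eqref{eq:realize} and $M_p\le M_1$,
\[
\frac1{k_s}\sum_{i\in S_s}x_i^{(s)}\ge\frac{\ell_s\,\mathrm{kl}(1-\delta,\delta)}{(1+\epsilon)B}.
\]
Counts never decrease, so $\E_{\bt}[\tau_m]\ge\sum_s\sum_{i\in S_s\setminus S_{s+1}}x_i^{(s)}$. Now choose $\pi$ uniformly at random. Given $S_1,\dots,S_s$, the set $S_s\setminus S_{s+1}$ is a uniformly random subset of $S_s$ of size $k_s-k_{s+1}$. Hence the average of $\E_{\bt}[\tau_m]$ over $\pi$ is at least
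\[
\frac{\mathrm{kl}(1-\delta,\delta)}{(1+\epsilon)B}\sum_{s=1}^m(k_s-k_{s+1})\,\ell_s .
\]
There are finitely many permutations, so one of them satisfies this bound along a sequence $\delta\to0$. Combine it with \eqref{eq:offlineub} and $\mathrm{kl}(1-\delta,\delta)/L\to1$, and let $\epsilon\to0$.
\end{proof}

\paragraph{Parts 1 and 2.}
For Gaussian rewards, take $\bt=\bm0$ and ask whether the average of the means in $S$ exceeds $-b$, where $b>0$. Then
\begin{equation}\label{eq:gaussgroup}
\Gamma(\bm n;\bt,\C)=\tfrac12b^2|S|\,M_{-1}(\bm n_S).
\end{equation}
A suitable $b$ gives \eqref{eq:realize} with $p=-1$, for any positive $\ell_s$.

For $V(\mu)=\sigma^2\mu^\nu$, take $\bt=\bm1$ and ask whether the average in $S$ exceeds a small $b>0$. By \eqref{eq:kl}, $d(1,y)\sim y^{1-\nu}/(\sigma^2(\nu-1))$ as $y\to0$. Every alternative has $\vartheta_i\le Kb$ for $i\in S$, so this approximation is uniform as $b\to0$. By H\"older's inequality,
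\[
\inf\Big\{\sum_{i\in S}n_i\vartheta_i^{1-\nu}:\ \vartheta_i>0,\ \sum_{i\in S}\vartheta_i\le b|S|\Big\}=b^{1-\nu}|S|\,M_{1/\nu}(\bm n_S).
\]
Choose $b$ so that $b^{1-\nu}|S|/(\sigma^2(\nu-1))=B/\ell_s$. For large $B$, this gives \eqref{eq:realize} with $p=1/\nu$.

In both cases the queries are convex. Apply Lemma~\ref{lem:nested} with $m=K$, $k_s=K+1-s$ and $v_i=1/i$. Since
\[
k\,M_p\Big(1,\frac12,\dots,\frac1k\Big)\longrightarrow\Big(\int_0^1u^{-p}\,\mathrm du\Big)^{1/p}=(1-p)^{-1/p}
\]
and $H_K\to\infty$, the resulting lower bound tends to $(1-p)^{-1/p}$ as $K\to\infty$.

\paragraph{Parts 3 and 4.}
Take $p=1$, $k_s=K+1-s$ and $\bm v=(1,0,\dots,0)$. Then $\ell_s=1/k_s$ and $M_1(\bm n_S)/\ell_s=\sum_{i\in S}n_i$, and the bound of Lemma~\ref{lem:nested} is $H_K$.

For Bernoulli or Poisson rewards, let every mean be $1/2$ and ask whether $\sum_{i\in S}\theta_i>b$, where $0<b<1/2$. This query is convex, and
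\[
d(\tfrac12,b)\sum_{i\in S}n_i\le\Gamma(\bm n;\bt,\C)\le d(\tfrac12,b/K)\sum_{i\in S}n_i .
\]
Both coefficients are asymptotic to $\frac12\log(1/b)$ as $b\to0$, so \eqref{eq:realize} holds.

For Gaussian rewards, take $K=r$ and $\bt=\bm1$, and ask whether $\max_{i\in S}\theta_i>0$. This query has rank at most $r$, and $\Gamma(\bm n;\bt,\C)=\frac12\sum_{i\in S}n_i$.

The upper bounds in all four parts follow by taking expectations in \eqref{eq:main}, using Lemma~\ref{lem:curvature} and Theorems~\ref{thm:ids} and~\ref{thm:log}. \qed

\section{Proof of Theorem~\ref{thm:m}}\label{app:m}

\subsection{Properties of the recursion}

Whenever \eqref{eq:recursion} is defined, $0<u_s\le\sqrt\kappa$ and
\begin{equation}\label{eq:identity}
b_s+u_s^2=2\sqrt\kappa\,u_s-1,\qquad\sqrt{b_{s+1}}=\sqrt\kappa-\frac1{2u_s},\qquad b_{s+1}=\max_{\xi\in\R}\ \xi\big(b_s+u_s^2(1-\xi)\big).
\end{equation}
For $\kappa=2$, induction gives $b_s\le1/2$ and $u_s\le1/\sqrt2$ for all $s$. By continuity, the set of $\kappa$ in the definition of $\kappa_m$ is closed and contains a neighborhood of $2$. So $\kappa_m$ exists and is less than $2$. For $\kappa<2$,
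\[
u_s^2-b_s=2\Big(u_s-\frac{\sqrt\kappa}2\Big)^2+1-\frac\kappa2>0\qquad\text{and}\qquad b_{s+1}-b_s=\frac{(u_s^2-b_s)^2}{4u_s^2}>0 .
\]
Clearly $\kappa_1=1$. For $m\ge2$ we have $\kappa_m>1$, because $\kappa=1$ gives $b_2=1/4$. Minimality and continuity then force $b_m=\kappa-1$ at $\kappa=\kappa_m$.

Below we fix \emph{any} $\kappa\in[1,2)$ for which the recursion is defined up to $m$ and $b_m=\kappa-1$, and prove that the price equals $\kappa$. Such a $\kappa$ is therefore unique. Substitution shows that $9/8$ has this property for $m=2$, and $(1+\sqrt2)/2$ has it for $m=3$. The price is nondecreasing in $m$, and it tends to $2$ by the finite streams of Appendix~\ref{app:lower}.

\subsection{Upper bound}

The complement of a convex cell $\C$ is the union of the half-spaces $\{\bm y:\bm c^\top\bm y\ge a\}$, with $\|\bm c\|_1=1$, that are disjoint from it. For $\bm x\in\C$ and $\bm n>\bm0$, therefore,
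\begin{equation}\label{eq:gausshalf}
\Gamma(\bm n;\bm x,\C)=\inf_{(\bm c,a)}\frac{(a-\bm c^\top\bm x)^2}{2\sum_ic_i^2/n_i}.
\end{equation}

\paragraph{Planning with given means.}
Fix $\bm x$, and suppose that it lies in a convex cell of each query. By \eqref{eq:gausshalf}, the constraint $\Gamma\ge1$ for query $s$ says that $(1/n_i)_i$ belongs to
\[
\mathcal Z_s=\Big\{\bm z\in\R^K:\ \sum_ic_i^2z_i\le\tfrac12(a-\bm c^\top\bm x)^2\ \text{ for all such }(\bm c,a)\Big\}.
\]
This set is closed, convex and downward closed, and it contains a neighborhood of zero.

Start with $n_{0,i}=L^{-1/2}$ and $Y_{0,i}=D_{0,i}=0$. At query $s$, set $n_{s,i}=1/z_i$, where $\bm z$ minimizes
\[
\sum_i\Big(\frac{u_s^2}{z_i}+Y_{s-1,i}\,z_i\Big)\qquad\text{subject to}\qquad\bm z\in\mathcal Z_s,\quad0<z_i\le\frac1{n_{s-1,i}} .
\]
A minimizer exists, and the constraint sets have a common interior point. So the KKT conditions give
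\[
u_s^2n_{s,i}^2=Y_{s-1,i}+y_{s,i}+\iota_{s,i}.
\]
Here $\bm y_s\ge\bm0$ lies in the normal cone of $\mathcal Z_s$ at $\bm z$, and $\iota_{s,i}\ge0$ vanishes if $n_{s,i}>n_{s-1,i}$. Update
\[
Y_{s,i}=Y_{s-1,i}+y_{s,i}\qquad\text{and}\qquad D_{s,i}=D_{s-1,i}+y_{s,i}/n_{s,i}.
\]

Fix an arm and omit its index. We have $Y_s\le u_s^2n_s^2$, with equality if $n_s>n_{s-1}$. We claim that for $1\le s\le m$,
\begin{equation}\label{eq:invariants}
D_s-\frac{Y_s}{n_s}\le b_sn_s\qquad\text{and}\qquad2\sqrt{\kappa Y_s}-D_s\ge n_s-n_0 .
\end{equation}
The first inequality is an equality for $s=1$. For $s>1$, put $\xi=n_{s-1}/n_s\le1$. By induction and \eqref{eq:identity},
\begin{equation}\label{eq:step}
D_s-\frac{Y_s}{n_s}=D_{s-1}-\frac{Y_{s-1}}{n_{s-1}}+Y_{s-1}\Big(\frac1{n_{s-1}}-\frac1{n_s}\Big)\le n_s\,\xi\big(b_{s-1}+u_{s-1}^2(1-\xi)\big)\le b_sn_s .
\end{equation}
The second inequality holds at $s=0$. If $n_s>n_{s-1}$, its left side is at least $(2\sqrt\kappa\,u_s-u_s^2-b_s)n_s=n_s$. If $n_s=n_{s-1}$, then $Y_s\le\kappa n_s^2$ implies $2\sqrt{\kappa Y_s}-2\sqrt{\kappa Y_{s-1}}\ge y_s/n_s$, so the left side does not decrease. This proves \eqref{eq:invariants}.

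Let $\bm v>\bm0$ satisfy the constraints of the first $s$ queries. The normal cone property gives $\sum_iy_{j,i}/v_i\le\sum_iy_{j,i}/n_{j,i}$ for each $j\le s$. Hence $\sum_iY_{s,i}/v_i\le\sum_iD_{s,i}$. Since $2\sqrt{\kappa Y}\le\kappa v+Y/v$, summing \eqref{eq:invariants} over the arms gives
\begin{equation}\label{eq:plan}
\sum_in_{s,i}\le\kappa\sum_iv_i+KL^{-1/2}.
\end{equation}

\paragraph{Unknown means.}
Fix $\epsilon>0$. Play each arm $\lceil\sqrt L\rceil$ times, and let $\bm x$ be the resulting empirical mean vector. At query $s$, compute the plan above and raise each count to at least $(1+\epsilon)Ln_{s,i}$. Abandon planning for good if $\bm x$ is not in a convex cell or if a target exceeds $L^2$. In every case, then play a least-sampled arm until the stopping rule of Algorithm~\ref{alg:generic} allows an answer. The proof of Proposition~\ref{prop:correct} bounds the error probability for any sampling rule, and uniform sampling eventually answers every query. So this algorithm is $\delta$-correct.

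Fix $\bt$ and a stream of $s\le m$ convex queries, and let $\delta\to0$. All correct cells contain a sup-norm ball of some radius $r_0>0$ around $\bt$. Let $\mathcal E$ be the event that $|\bar Y_{i,n}-\theta_i|\le L^{-1/8}$ for all $i$ and all $n\ge\sqrt L$. By Gaussian tail bounds, $\Prob(\mathcal E^c)$ decays faster than any power of $L$.

In \eqref{eq:gausshalf}, every margin $a-\bm c^\top\bt$ is at least $r_0$. On $\mathcal E$, replacing $\bt$ by $\bm x$ or by a later empirical mean therefore multiplies $\Gamma$ by $1+o(1)$, uniformly in the allocation. By \eqref{eq:plan}, planning is not abandoned and the plans use at most $(1+\epsilon+o(1))\kappa T_s^*L$ samples. After each plan the evidence is at least $(1+\epsilon-o(1))L>\gamma_t$, so no further samples are taken.

To control $\mathcal E^c$, let $G$ be a sample size beyond which all running means stay within $r_0/2$ of their limits. The least such $G$ has a finite second moment. Once every count is at least $G$, the evidence for each correct cell is at least a fixed positive multiple of the smallest count. Hence $\tau_s\le K(G+L^2+2)$ for large $L$, and $\E[\tau_s\bm1_{\mathcal E^c}]\to0$ by the Cauchy--Schwarz inequality. The price is thus at most $(1+\epsilon)\kappa$ for every $\epsilon>0$.

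\subsection{Lower bound}

We construct groups for which the inequalities above are tight. Let
\[
\ell_1=1,\qquad\frac{\ell_s}{\ell_{s+1}}=\frac{b_s+u_s^2}{2u_s^2}\in(0,1),\qquad w_s=\frac{u_s\ell_s}{\sqrt\kappa}.
\]
Then $w_s<\ell_s<\ell_{s+1}$ for $s<m$, and $w_m=\ell_m$. So there is a random index $J$ with full support on $[m]$ such that, for $s<m$,
\[
\frac1{\ell_s}=\frac{\Prob(J=s\mid J\ge s)}{w_s}+\frac{\Prob(J>s\mid J\ge s)}{\ell_{s+1}} .
\]
Backward induction gives $\E[1/w_J\mid J\ge s]=1/\ell_s$.

Put $Y_0=0$, $Y_s=u_s^2\ell_s^2=\kappa w_s^2$ and $D_s=\sum_{j\le s}(Y_j-Y_{j-1})/\ell_j$. The ratio $\ell_s/\ell_{s+1}$ is the maximizer in \eqref{eq:identity}, so \eqref{eq:step} holds with equality for $n_s=\ell_s$. Thus $D_s=(b_s+u_s^2)\ell_s=2\kappa w_s-\ell_s$. On the other hand,
\[
\E[D_J]=\sum_{j=1}^m(Y_j-Y_{j-1})\frac{\Prob(J\ge j)}{\ell_j}=\E\Big[\frac{Y_J}{w_J}\Big]=\kappa\,\E[w_J].
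\]
It follows that $\E[\ell_J]=\kappa\,\E[w_J]$.

For large $K$, let $\bm v$ have $K\,\Prob(J=s)+O(1)$ entries equal to $w_s$, listed in decreasing order of $s$. Let $k_s$ count the entries with index at least $s$. Then $M_{-1}(v_1,\dots,v_{k_s})\to\ell_s$. By \eqref{eq:gaussgroup}, Lemma~\ref{lem:nested} applies with $m$ convex queries, and its bound tends to $\E[\ell_J]/\E[w_J]=\kappa$. \qed

\section{Facts about the exponential family: proof of Lemma~\ref{lem:curvature}}\label{app:facts}

For Gaussian rewards, $f(y)=(y-x)^2/2$ satisfies $2ff''=(f')^2$.

Now suppose that $g=V^{1/\nu}$ is convex. Fix $y\ne x$, and put $\Delta=y-x$ and $\alpha=-\Delta g'(y)/g(y)$. By \eqref{eq:kl},
\[
f(y)=\Delta^2\int_0^1\frac{1-u}{V(y-u\Delta)}\,\mathrm du,\qquad f'(y)=\frac{\Delta}{V(y)},\qquad f''(y)=\frac{1+\nu\alpha}{V(y)} .
\]
If $1+\nu\alpha\le0$, there is nothing to prove. Otherwise $\alpha>-1/\nu>-1$. Convexity gives $g(y-u\Delta)\ge g(y)(1+\alpha u)>0$ for $u\in[0,1]$, so
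\[
\frac{f(y)f''(y)}{f'(y)^2}\le(1+\nu\alpha)\,I,\qquad\text{where}\quad I\triangleq\int_0^1(1-u)(1+\alpha u)^{-\nu}\,\mathrm du .
\]
Integrating the derivative of $(1-u)(1+\alpha u)^{1-\nu}$ over $[0,1]$ and using $1+\alpha u\ge1-u$, we get
\[
1=\int_0^1(1+\alpha u)^{1-\nu}\,\mathrm du+(\nu-1)\alpha I\ge\big(1+(\nu-1)\alpha\big)I .
\]
The last coefficient is positive. Hence
\[
\frac{f(y)f''(y)}{f'(y)^2}\le\frac{1+\nu\alpha}{1+(\nu-1)\alpha}\le\frac{\nu}{\nu-1},
\]
which is the required inequality for $p=1/\nu$. \qed

\end{document}
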